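# How Competition Closes the Gap Between Stable and Nash Equilibria in Smooth, Strongly Monotone Games with a Shared Decision-Dependent Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

When deployed decisions change the data, competing learners that only retrain settle at a performative stable equilibrium (PSE). Learners that anticipate their effect on the data play a Nash equilibrium (NE). Yan and Cao (2024) bounded the distance between the two by a quantity that does not decrease with the number $n$ of players. We show that the distance can be forced to zero by competition over one shared distribution, and we determine the rate. The setting is a strongly monotone game with coupled convex constraints, equilibria supported by a common multiplier, and a differentiable, Wasserstein-Lipschitz distribution map on a ball of $\mathbb R^k$. For costs that are smooth in the data and equal influence weights, the worst-case Euclidean distance between the full profiles has order $n^{-1/2}$ if $k=1$, $\sqrt{\log n/n}$ if $k=2$, and $n^{-1/k}$ if $k\ge3$. The upper and lower bounds agree up to absolute constants. For fixed $k$ we also find the sharp order for arbitrary weights. Under Wasserstein-2 sensitivity, the worst case for a given class of twice differentiable costs is exactly a factorization norm of their data gradients. For equal weights and uniformly bounded gradients, it tends to zero if and only if these gradients form a statistically learnable class. If the map is not differentiable, the rate still holds for some mixed NE but can fail for others.

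## 1 Introduction

A learning system often changes the population that it learns from. Applicants adapt to scoring rules, and customers react to prices. Performative prediction (Perdomo et al., 2020) models this through a distribution $\mathcal D(\theta)$ that depends on the deployed decision $\theta$.

With several competing learners, there are two natural outcomes. At a PSE, each decision is optimal for the data currently observed. At an NE, each decision is optimal once its effect on the data is counted. Retraining finds the first. The second describes fully informed players, and computing it requires information on how $\mathcal D$ responds.

The distance between them therefore measures the error made by ignoring performativity. Yan and Cao (2024) bounded it for games with coupled constraints. For equal influence weights their estimate is $G\varepsilon/\widetilde\mu$, where $G$ is a Lipschitz constant, $\varepsilon$ the sensitivity, and $\widetilde\mu$ a monotonicity modulus. This is as large as the estimate for a monopolist. Yet competitors usually serve the same population, and one expects rivalry to limit what each can gain by steering it. *Does competition make retraining as good as anticipation, even with no aggregative or parametric structure? How many competitors are needed? For which costs does this happen?* Our contributions are as follows.

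- We find the sharp rate for strongly monotone games with a shared, differentiable distribution map on a ball of $\mathbb R^k$ and costs that are smooth in the data. With influence weights $p_1\ge\dots\ge p_n$, the distance between common-multiplier equilibria is at most an absolute constant times
$$\frac{G\varepsilon}{\widetilde\mu}\Big(\sum_{j=1}^n p_j\,j^{-2/k}\Big)^{1/2}.$$
This is optimal up to an absolute constant for equal weights, and up to a factor $O(k)$ for all weights.

- Under Wasserstein-2 sensitivity, we find the exact worst-case constant for any given twice differentiable costs. It is a factorization norm of their data gradients. For smooth costs, the same quantity governs Wasserstein-1 sensitivity up to a factor $\sqrt k$ and a logarithm.

- Under Wasserstein-2 sensitivity and equal weights, we characterize the uniformly Lipschitz cost classes for which the distance vanishes. Their partial derivatives must have finite fat-shattering dimension at every scale, which is the classical criterion for uniform learnability.

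**Related Work:** Narang et al. (2023) and Wang et al. (2023) study the existence and computation of both equilibria. The closest result to ours is Theorem 3.5 of Yan and Cao (2024). Its proof bounds each player's effect on its own cost separately and then adds the bounds. Our main lemma shows that these separate bounds cannot all be attained on one population. Appendix A discusses further work and the sources of our techniques.

## 2 Problem Formulation

Player $i\in[n]$ chooses $\theta_i\in\Omega_i\subset\mathbb R^d$. Write $\Omega=\prod_i\Omega_i$ and $g(\theta)=\sum_i g_i(\theta_i)$. Vector norms are Euclidean. The data lie in $\Xi=\{\xi\in\mathbb R^k:\|\xi\|\le R\}$, and all players face the same distribution $\mathcal D(\theta)$ on $\Xi$. Player $i$ solves
$$\min_{\theta_i\in\Omega_i}\ \mathrm{PR}_i(\theta):=\mathbb E_{\xi\sim\mathcal D(\theta)}J_i(\xi;\theta)\qquad\text{subject to}\quad g(\theta)\preceq0. \tag{1}$$
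This is the model of Yan and Cao (2024) with $\mathcal D_1=\dots=\mathcal D_n$. Different costs may depend on different features of $\xi$. Let $K=\{\theta\in\Omega:g(\theta)\preceq0\}$.

**Assumption 2.1.** Each $\Omega_i$ is compact and convex, each $g_i:\mathbb R^d\to\mathbb R^c$ is componentwise convex, and $g(\bar\theta)\prec0$ for some $\bar\theta\in\Omega$.

**Assumption 2.2.** There are $\varepsilon>0$ and weights $p_1\ge\dots\ge p_n>0$ with $\sum_jp_j=1$ such that, on an open set containing $\Omega$,
$$\mathcal W_q(\mathcal D(\theta),\mathcal D(\theta'))\le\varepsilon\Big(\sum_{j}p_j\|\theta_j-\theta_j'\|^2\Big)^{1/2}.$$

Here $\mathcal W_q$ is the Wasserstein distance. We take $q=1$, as Yan and Cao do, unless the stronger version $q=2$ is specified.

**Assumption 2.3.** Each $J_i$ is $C^1$ on $\mathbb R^k\times\mathbb R^{nd}$. The operator $F$ with blocks $F_i(\theta)=\mathbb E_{\xi\sim\mathcal D(\theta)}\nabla_{\theta_i}J_i(\xi;\theta)$ is $\widetilde\mu$-strongly monotone on $\Omega$, where $\widetilde\mu>0$.

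The usual contraction condition for retraining implies this monotonicity (Section 4).

**Assumption 2.4.** For every $i$ and $\theta\in\Omega$, the gradient $\nabla_\xi J_i(\cdot;\theta)$ is bounded by $G$ and is $(G/R)$-Lipschitz on the ball of radius $2R$.

A single constant costs no generality, since one can take the larger of the two bounds.

**Assumption 2.5.** For every $f\in C^1(\mathbb R^k)$, the function $\Psi_f(\theta)=\mathbb E_{\xi\sim\mathcal D(\theta)}f(\xi)$ is differentiable at every point of $\Omega$.

Assumption 2.5 is qualitative and contributes no constant to our bounds. It holds whenever deployments are subject to Gaussian noise, however small (Appendix C). Under it,
$$\nabla_{\theta_i}\mathrm{PR}_i(\theta)=F_i(\theta)+H_i(\theta),\qquad H_i(\theta):=\nabla_{\theta_i}\Psi_{f_i}(\theta),\quad f_i=J_i(\cdot;\theta), \tag{2}$$
where $f_i$ is held fixed in the differentiation. Retraining ignores exactly the term $H=(H_1,\dots,H_n)$.

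## 3 Equilibria of the Game

**Definition 3.1 (Nash equilibrium).** A random profile $\theta^{\rm ne}\in\Omega$ with independent components is an NE if there is $\lambda\succeq0$ such that:

1. for each $i$, almost surely $\theta_i^{\rm ne}$ minimizes $u\mapsto\mathbb E\,\mathrm{PR}_i(u,\theta^{\rm ne}_{-i})+\langle\lambda,g_i(u)\rangle$ over $\Omega_i$;
2. $\mathbb E\,g(\theta^{\rm ne})\preceq0$ and $\langle\lambda,\mathbb E\,g(\theta^{\rm ne})\rangle=0$.

**Definition 3.2 (Performative stable equilibrium).** A point $\theta^{\rm pse}\in K$ is a PSE if $\langle F(\theta^{\rm pse}),\theta-\theta^{\rm pse}\rangle\ge0$ for all $\theta\in K$.

A deterministic NE is an equilibrium of (1) in which all players have the same multiplier (Rosen, 1965). We allow mixing because $\mathrm{PR}_i$ need not be convex in $\theta_i$.

Common multipliers are also used in the distance proof of Yan and Cao, and some such restriction is necessary. With costs $(\theta_i-1)^2$ on $[0,1]$ and the constraint $\theta_1+\theta_2\le1$, a whole segment consists of equilibria of (1), even without performativity.

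We study
$$\Delta:=\big(\mathbb E\|\theta^{\rm ne}-\theta^{\rm pse}\|^2\big)^{1/2}.$$
This is the distance between full profiles. It is not averaged over players.

### 3.1 Existence of the PSE and NE

**Theorem 3.3.** *Under Assumptions 2.1–2.3, there is a unique PSE and at least one NE.*

The proof is standard and is included in Appendix B.

### 3.2 Sharp Distance Between PSE and NE

Define the concentration index
$$I_k(p):=\sum_{j=1}^np_j\,j^{-2/k}.$$

**Theorem 3.4.** *Under Assumptions 2.1–2.5, every NE satisfies*
$$\Delta\le364\,\frac{G\varepsilon}{\widetilde\mu}\sqrt{I_k(p)}. \tag{3}$$
*Under Assumptions 2.1–2.4 alone, at least one NE satisfies (3).*

**Theorem 3.5.** *Fix $n$, $k$, $p$ and positive $G,R,\widetilde\mu,\varepsilon$ with $\varepsilon^2\le\widetilde\mu R/(14G)$. There is a game satisfying Assumptions 2.1–2.5, even with $q=2$, whose NE is unique and deterministic and satisfies*
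$$\Delta\ge\frac1{54k}\,\frac{G\varepsilon}{\widetilde\mu}\sqrt{I_k(p)}.$$
*For equal weights, $1/(54k)$ can be replaced by $1/108$.*

The proofs are in Appendices C and D. We have not optimized the constants. For $p_j=1/n$ and $\varepsilon$ in the stated range, the worst-case distance is, up to absolute constants,
$$\frac{G\varepsilon}{\widetilde\mu}\times\begin{cases}n^{-1/2},&k=1,\\ \sqrt{\log(2n)/n},&k=2,\\ n^{-1/k},&k\ge3.\end{cases}$$
These are the rates at which $n$ independent samples approximate a distribution in Wasserstein distance (Dudley, 1969; Ajtai et al., 1984). Here $n$ counts competitors, and nothing is sampled. The rate does not depend on $d$ or on the constraints.

For $k=1$, the index is comparable to the largest weight $p_1$. As $k\to\infty$ it tends to $1$, and (3) returns to the order $G\varepsilon/\widetilde\mu$ of Yan and Cao. For equal weights, their order is thus optimal while $n\le2^k$, and is too large by an unbounded factor when $n^{1/k}\to\infty$.

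The mechanism is a limit on the number of influential players. Assumption 2.2 allows $\|H_i\|$ to be as large as $G\varepsilon\sqrt{p_i}$. For $k\ge3$, Appendix C shows that at any profile at most $(631/t)^k$ players reach a fraction $t$ of this allowance, however large $n$ is.

### 3.3 The Exact Distance for Given Costs

For $f_1,\dots,f_n\in C^1(\mathbb R^k)$, define
$$\gamma(f_1,\dots,f_n):=\inf\Big\{\max_i\|u_i\|\cdot\max_{\xi\in\Xi}\|V(\xi)\|_{\rm F}\ :\ \nabla f_i(\xi)=V(\xi)u_i\ \text{ for all }i\text{ and }\xi\in\Xi\Big\}.$$
The infimum is over integers $r$, vectors $u_i\in\mathbb R^r$ and continuous maps $V:\Xi\to\mathbb R^{k\times r}$. For $k=1$, this is the classical $\gamma_2$ factorization norm of the array $(f_i'(\xi))_{i,\xi}$. Put $\gamma_p(f)=\gamma(\sqrt{p_1}f_1,\dots,\sqrt{p_n}f_n)$.

**Theorem 3.6.** *In (a) and (b), suppose that Assumptions 2.1–2.3 and 2.5 hold, and let $\bar\gamma>0$ bound $\gamma_p(J_1(\cdot;\theta),\dots,J_n(\cdot;\theta))$ for all $\theta\in\Omega$.*

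*(a) If $q=2$, every NE satisfies $\Delta\le\varepsilon\bar\gamma/\widetilde\mu$.*

*(b) If $q=1$ and Assumption 2.4 holds, every NE satisfies*
$$\Delta\le\frac{\varepsilon\bar\gamma}{\widetilde\mu}\sqrt{10+16k\ln\big(1+2G\sqrt n/\bar\gamma\big)}.$$

*(c) Fix any $f_1,\dots,f_n\in C^2(\mathbb R^k)$, weights $p$, and $\widetilde\mu,\eta>0$. For every sufficiently small $\varepsilon$, some game with scalar decisions and costs $J_i=\frac{\widetilde\mu}2\theta_i^2+f_i(\xi)$ satisfies Assumptions 2.1–2.3 and 2.5 with $q=2$ and has a unique NE, for which $\Delta\ge\varepsilon(\gamma_p(f)-\eta)/\widetilde\mu$.*

The proof is in Appendix E. By (c), the constant in (a) is exact for every choice of the functions $f_i$.

### 3.4 When the Distance Vanishes

Fix $k$ and $R$. Let $\mathcal J\subset C^2(\mathbb R^k)$ be a nonempty class whose gradients are uniformly bounded on $\Xi$. No common bound on second derivatives is required.

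Consider all $n$-player games satisfying Assumptions 2.1–2.3 and 2.5, with $q=2$ and equal weights, in which every $J_i(\cdot;\theta)$ belongs to $\mathcal J$ up to an additive constant. Let $\Delta_n(\mathcal J)$ be the supremum of $\widetilde\mu\Delta/\varepsilon$ over these games and their NEs.

A class of real functions *$\delta$-shatters* $z_1,\dots,z_m$ if there are levels $t_1,\dots,t_m$ such that, for every $s\in\{\pm1\}^m$, some member $h$ has $s_l(h(z_l)-t_l)\ge\delta$ for all $l$. Its *fat-shattering dimension* at scale $\delta$ is the supremum of such $m$.

**Theorem 3.7.** *We have*
$$\Delta_n(\mathcal J)=n^{-1/2}\sup_{f_1,\dots,f_n\in\mathcal J}\gamma(f_1,\dots,f_n).$$
*If each class $\partial_j\mathcal J=\{\partial_jf|_\Xi:f\in\mathcal J\}$, $j\in[k]$, has finite fat-shattering dimension at every positive scale, then $\Delta_n(\mathcal J)\to0$. Otherwise $\inf_n\Delta_n(\mathcal J)>0$.*

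The proof is in Appendix E. The same condition characterizes distribution-free uniform laws of large numbers (Alon et al., 1997). In this sense, competition closes the gap exactly when the marginal costs of the data are learnable.

## 4 Computation of the NE by Retraining

Let $F_\theta(u)$ have blocks $\mathbb E_{\xi\sim\mathcal D(\theta)}\nabla_{u_i}J_i(\xi;u)$, so that $F(\theta)=F_\theta(\theta)$. Starting from $\theta^0\in\Omega$, repeated risk minimization chooses $\theta^{t+1}\in K$ with
$$\langle F_{\theta^t}(\theta^{t+1}),u-\theta^{t+1}\rangle\ge0\qquad\text{for all }u\in K.$$
It uses neither exploration nor a model of $\mathcal D$.

**Corollary 4.1.** *Let Assumptions 2.1, 2.2, 2.4 and 2.5 hold with $C^1$ costs. Suppose that $(\nabla_{\theta_i}J_i(\xi;\cdot))_i$ is $\mu$-strongly monotone for each $\xi$, that each $\nabla_{\theta_i}J_i$ is $L$-Lipschitz in $\xi$, and that $\beta:=L\varepsilon\sqrt{np_1}/\mu<1$. Then every NE satisfies*
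$$\big(\mathbb E\|\theta^t-\theta^{\rm ne}\|^2\big)^{1/2}\le\beta^t\|\theta^0-\theta^{\rm pse}\|+\frac{364\,G\varepsilon}{(1-\beta)\mu}\sqrt{I_k(p)}.$$
*If each $\mathrm{PR}_i$ is also $\nu$-strongly convex in $\theta_i$, the players' best feasible unilateral gains at the PSE sum to at most $(364\,G\varepsilon)^2I_k(p)/(2\nu)$.*

The proof is in Appendix F. For equal weights, $\beta=L\varepsilon/\mu$ does not depend on $n$. The collective feedback can therefore keep the same strength while the error of retraining tends to zero.

## 5 Examples

**Cournot competition.** Suppose the costs are affine in $\xi$ with slopes at most $G$, as in a Cournot game with price shocks in $k$ markets. Taking $V=I_k$ gives $\gamma_p\le G\sqrt{kp_1}$. For $q=2$ and equal weights, Theorem 3.6(a) gives $\Delta\le(G\varepsilon/\widetilde\mu)\sqrt{k/n}$.

**Competing regressions.** Suppose the data enter through $f_i(\xi)=\frac12\langle w_i,\xi\rangle^2$ with $\|w_i\|\le C$. Least squares has this form, with $\xi=(x,y)$ and $w_i=(\theta_i,-1)$. Take $u_i=w_iw_i^\top$ and $V(\xi):B\mapsto B\xi$, whose Frobenius norm is $\sqrt k\|\xi\|$. Then $\gamma_p\le C^2R\sqrt{kp_1}$. Under the hypotheses of Theorem 3.6(a), with equal weights and fixed $C,R$, the distance is again $O(\sqrt{k/n})$.

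**Convex costs.** For $k=1$, convex $G$-Lipschitz costs have monotone derivatives. The levels at consecutive $\delta$-shattered points differ by at least $2\delta$, so the fat-shattering dimension is at most $1+G/\delta$. Hence $\Delta_n\to0$.

For $k=2$, convexity is not enough. Let $R=1$ and take any number of distinct unit vectors $z_l$ with first coordinate at least $1/2$. Let $h$ be convex and $C^2$, with $h=0$ on $(-\infty,1-\eta]$ and $h'(1)=1$. For small $\eta$, the caps $\{\xi\in\Xi:\langle z_l,\xi\rangle>1-\eta\}$ are disjoint. The convex functions $\sum_{l\in S}h(\langle z_l,\xi\rangle)$ are then $1$-Lipschitz on $\Xi$, and their first partial derivatives $\frac14$-shatter the $z_l$. By Theorem 3.7, the distance does not vanish.

**A kinked response.** Let $k=d=1$, $p_j=1/n$, $\varepsilon\le1$, $R=3$ and $\Omega_i=[-1,1]$, with no coupled constraint. Set $J_i=\theta_i^2/2+\xi$ and $a=(\varepsilon/\sqrt n)\mathbf 1$. Let $\mathcal D(\theta)$ be the point mass at $(\varepsilon/\sqrt n)\|\theta-a\|$. Assumptions 2.1–2.4 hold with $G=\widetilde\mu=1$, and the PSE is $0$. The profile $a$ is an NE, because $a_i$ minimizes $u^2/2+a_i|u-a_i|$. Thus $\Delta=\varepsilon$ for every $n$. The first assertion of Theorem 3.4 therefore needs Assumption 2.5.

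**Conclusions:** In strongly monotone games with smooth costs and a shared, differentiable distribution map, the worst-case distance between stable and Nash equilibria is governed by the index $I_k(p)$. Under Wasserstein-2 sensitivity it is given exactly by a factorization norm, and it vanishes with equal weights precisely for learnable classes of data gradients. We have not determined the best dependence on $k$ for unequal weights, or whether the logarithm in Theorem 3.6(b) is needed.

## A Related Work

Perdomo et al. (2020) bound the distance between stable and optimal points for one learner. Recent multiplayer work establishes stability of mixtures of no-regret iterates (Farina and Perdomo, 2026) and thresholds for the convergence of retraining (Mahrous and Di Pietro, 2026). These results concern reaching stability. We do not know of an earlier PSE–NE bound that decreases with $n$ for nonparametric distribution maps.

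The idea that competition justifies ignoring one's own influence is classical (Roberts and Postlewaite, 1976). Fudenberg et al. (1998) and Al-Najjar and Smorodinsky (2000) show that few players can be pivotal for a common outcome under suitable noise or independence. Hardt et al. (2022) show that competition lowers performative power in particular market models. In our setting the outcome is an entire distribution and each player evaluates it through a different function. The difficulty is to control these different functions simultaneously.

Several techniques are borrowed. Lemma B.1 adapts the monotonicity argument of Yan and Cao (2024) to mixed equilibria. The frequency splitting in Lemma C.1 is modeled on Bobkov and Ledoux (2021), and its dimension scaling follows multivariate Jackson theorems (Newman and Shapiro, 1964). Lemma E.1 is a vector-valued form of the trace-norm duality for $\gamma_2$ (see Lee et al., 2008). The randomization in Theorem 3.6(b) is in the manner of Nemirovski et al. (1999).

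## B Existence and a Reduction

**Proof of Theorem 3.3.** The operator $F$ is continuous and strongly monotone on the compact convex set $K$. Its variational inequality therefore has a unique solution (Facchinei and Pang, 2003, Theorem 2.3.3).

Choose $\sigma>0$ with $g(\bar\theta)\preceq-\sigma\mathbf1$. Let $B=2n\max_i\max_{\Xi\times\Omega}|J_i|$ and $\Lambda>B/\sigma$. Give player $i$ the cost $\mathrm{PR}_i+\langle\lambda,g_i\rangle$, and add a player who chooses $\lambda\in[0,\Lambda]^c$ to maximize $\langle\lambda,g(\theta)\rangle$. A game with compact metric strategy sets and continuous costs has a mixed equilibrium (Glicksberg, 1952). By linearity we may replace the random multiplier by its mean $\lambda$.

Compare each player's strategy with $\bar\theta_i$ and sum. This gives $\langle\lambda,\mathbb Eg(\theta)-g(\bar\theta)\rangle\le B$. The added player's optimality gives $\langle\lambda,\mathbb Eg(\theta)\rangle\ge0$. Hence
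$$\|\lambda\|_1\le B/\sigma<\Lambda. \tag{A1}$$
No coordinate of $\lambda$ equals $\Lambda$, so the added player's optimality is precisely condition 2 of Definition 3.1. ∎

To verify (2), write
$$\mathrm{PR}_i(\theta')-\mathrm{PR}_i(\theta)=\mathbb E_{\mathcal D(\theta')}\big[J_i(\xi;\theta')-J_i(\xi;\theta)\big]+\Psi_{f_i}(\theta')-\Psi_{f_i}(\theta).$$
Apply uniform continuity of $\nabla J_i$ on compact sets and weak continuity of $\mathcal D$ to the first term, and Assumption 2.5 to the rest. The same identity shows that $\mathrm{PR}_i$ is Lipschitz on $\Omega$.

**Lemma B.1.** *Under Assumptions 2.1–2.3 and 2.5, every NE satisfies $\Delta\le\sup_\Omega\|H\|/\widetilde\mu$.*

*Proof.* Write $\theta=\theta^{\rm ne}$ and $x=\theta^{\rm pse}$. Compare $\theta_i$ with $\theta_i+t(x_i-\theta_i)$ and let $t\downarrow0$. Convexity of $g_i$, independence and dominated convergence give
$$\mathbb E\langle F_i(\theta)+H_i(\theta),\theta_i-x_i\rangle\le\langle\lambda,g_i(x_i)-\mathbb Eg_i(\theta_i)\rangle.$$
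The right sides sum to $\langle\lambda,g(x)\rangle\le0$. By Jensen's inequality $\mathbb E\theta\in K$, so $\mathbb E\langle F(x),\theta-x\rangle\ge0$. Therefore
$$\widetilde\mu\Delta^2\le\mathbb E\langle F(\theta)-F(x),\theta-x\rangle\le-\mathbb E\langle H(\theta),\theta-x\rangle\le\Delta\sup_\Omega\|H\|.\qquad∎$$

## C Upper Bound on the Distance

Write $\operatorname{Lip}(f)=\max_\Xi\|\nabla f\|$. Fix $\theta\in\Omega$, put $f_i=J_i(\cdot;\theta)$, and choose unit vectors $y_i\in\mathbb R^d$ with $\langle y_i,H_i(\theta)\rangle=\|H_i(\theta)\|$. Define linear functionals on $C^1(\mathbb R^k)$ by
$$T_i(f)=\frac{\langle y_i,\nabla_{\theta_i}\Psi_f(\theta)\rangle}{\varepsilon\sqrt{p_i}}.$$
We have $|\Psi_f(\theta')-\Psi_f(\theta)|\le\operatorname{Lip}(f)\,\mathcal W_1(\mathcal D(\theta'),\mathcal D(\theta))$. Differentiating in the direction $(a_iy_i/\sqrt{p_i})_i$ and using Assumption 2.2 gives $|\sum_ia_iT_i(f)|\le\operatorname{Lip}(f)\|a\|$ for all $a\in\mathbb R^n$. Thus
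$$\sum_iT_i(f)^2\le\operatorname{Lip}(f)^2\quad\text{for every }f,\qquad\qquad\|H(\theta)\|^2=\varepsilon^2\sum_ip_i\,T_i(f_i)^2. \tag{A2}$$
The inequality involves one function, while the identity involves $n$ different ones. The next lemma passes from the first situation to the second. Let $s_k(m)=\sum_{j\le m}j^{-2/k}$, and note that $s_k(m)\ge m^{1-2/k}$.

**Lemma C.1.** *Let $T_1,\dots,T_m$ be linear functionals with $\sum_iT_i(f)^2\le\operatorname{Lip}(f)^2$ for every $f\in C^1(\mathbb R^k)$. If $f_1,\dots,f_m$ obey the bounds of Assumption 2.4, then*
$$\sum_{i=1}^mT_i(f_i)^2\le(364\,G)^2s_k(m).$$

*Proof.* The substitution $f\mapsto Rf(\cdot/R)$ reduces the claim to $R=1$.

*Step 1: cutoff.* Let $\chi$ be radial, equal to $1$ on the unit ball and $0$ outside the ball of radius $2$. A piecewise quadratic profile gives $0\le\chi\le1$, $\|\nabla\chi\|\le2$ and $\|\nabla^2\chi\|_{\rm op}\le4$ almost everywhere. Replace $f_i$ by $\chi\cdot(f_i-f_i(0))$. This preserves $T_i(f_i)$, since $T_i$ vanishes on functions that are constant on $\Xi$. By the product rule, the new functions satisfy
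$$\|\nabla f_i\|\le5G,\qquad\|\nabla^2f_i\|_{\rm op}\le G+4G+8G=:\ell.$$
Let $\mathsf v_k$ be the volume of the unit ball and $\hat f(\omega)=\int f(\xi)e^{-\mathrm i\langle\omega,\xi\rangle}d\xi$. Plancherel's identity gives
$$(2\pi)^{-k}\int|\hat f_i|^2\,\|\omega\|^2(1+\|\omega\|^2)\,d\omega=\int\big(\|\nabla f_i\|^2+\|\nabla^2f_i\|_{\rm F}^2\big)\le(k+1)\ell^2\,2^k\mathsf v_k. \tag{A3}$$

*Step 2: a band-limited kernel.* Set $M=km^{1/k}/(2e)$ and $\psi(\omega)=(1-2\|\omega\|/M)_+$. Let $\kappa$ be the probability density proportional to the squared modulus of the inverse Fourier transform of $\psi$. Then $|\hat\kappa|\le1$, and $\hat\kappa$ is a multiple of $\psi*\psi$, so it vanishes for $\|\omega\|>M$. By Plancherel's identity,
$$\int\|x\|^2\kappa(x)\,dx=\frac{\int\|\nabla\psi\|^2}{\int\psi^2}=\frac{2(k+1)(k+2)}{M^2}\le\frac{12k^2}{M^2}.$$

*Step 3: high frequencies.* Since $\nabla f_i$ is $\ell$-Lipschitz,
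$$\operatorname{Lip}(f_i-f_i*\kappa)\le\ell\int\|x\|\kappa(x)\,dx\le\sqrt{12}\,\ell k/M\le19\,\ell\,m^{-1/k}.$$
Each $T_i$ satisfies $|T_i(f)|\le\operatorname{Lip}(f)$. Hence
$$\sum_iT_i(f_i-f_i*\kappa)^2\le(19\ell)^2s_k(m). \tag{A4}$$

*Step 4: low frequencies.* Put $t_i(\omega)=T_i(\cos\langle\omega,\cdot\rangle)+\mathrm i\,T_i(\sin\langle\omega,\cdot\rangle)$. The hypothesis gives $\sum_i|t_i(\omega)|^2\le2\|\omega\|^2$. The functional $T_i$ is continuous for the $C^1(\Xi)$ norm, so it commutes with Fourier inversion over a compact set:
$$T_i(f_i*\kappa)=(2\pi)^{-k}\int_{\|\omega\|\le M}\hat f_i\,\hat\kappa\,t_i\,d\omega.$$
Apply Cauchy–Schwarz with (A3), and then sum over $i$:
$$\sum_iT_i(f_i*\kappa)^2\le(k+1)\ell^2\,2^k\mathsf v_k\,(2\pi)^{-k}\int_{\|\omega\|\le M}\frac{2\,d\omega}{1+\|\omega\|^2}=\ell^2Q,$$
where
$$Q=2k(k+1)\,\pi^{-k}\mathsf v_k^2\int_0^M\frac{r^{k-1}}{1+r^2}\,dr.$$
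For $k=1$ we get $Q\le8$. For $k=2$ we get $Q=6\ln(1+M^2)\le6\ln(1+m)\le6s_2(m)$. For $k\ge3$, the bound $\mathsf v_k\le(2\pi e/k)^{k/2}$ gives $\pi^{-k}\mathsf v_k^2M^k\le m$, so
$$Q\le\frac{2k(k+1)\,m}{(k-2)M^2}=\frac{8e^2(k+1)}{k(k-2)}\,m^{1-2/k}\le81\,s_k(m).$$
In every case $Q\le81s_k(m)$. Combining this with (A4) by the triangle inequality gives the constant $(19+9)\ell=364G$. ∎

**Proof of Theorem 3.4.** Set $p_{n+1}=0$. Apply Lemma C.1 to the first $m$ players, for each $m$. Summation by parts in (A2) gives
$$\|H(\theta)\|^2=\varepsilon^2\sum_{m=1}^n(p_m-p_{m+1})\sum_{i\le m}T_i(f_i)^2\le(364\,G\varepsilon)^2I_k(p). \tag{A5}$$
Lemma B.1 now proves the first assertion.

For the second, let $P_\Omega$ be the projection onto $\Omega$, let $\zeta$ be a standard Gaussian vector, and define the mixture
$$\mathcal D^\tau(\theta)=\mathbb E_\zeta\,\mathcal D\big(P_\Omega(\theta+\tau\zeta)\big),\qquad\tau>0.$$
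The projection is nonexpansive in each block and $\mathcal W_1$ is jointly convex, so $\mathcal D^\tau$ satisfies Assumption 2.2. It satisfies Assumption 2.5 because Gaussian convolutions of bounded functions are smooth. On $\Omega$ we have $\mathcal W_1(\mathcal D^\tau(\theta),\mathcal D(\theta))\le\varepsilon\tau\sqrt d$. Hence the corresponding $F^\tau$ and $\mathrm{PR}_i^\tau$ converge uniformly to $F$ and $\mathrm{PR}_i$ as $\tau\to0$.

The construction of an NE in Appendix B does not use monotonicity. It therefore gives an NE $\theta^\tau$ of the smoothed game, with a multiplier obeying (A1). Run the proof of Lemma B.1 with the original $F$ and PSE, and with $H^\tau+F^\tau-F$ in place of $H$. Since (A5) applies to $H^\tau$, the profile $\theta^\tau$ satisfies (3) up to an error that tends to zero.

Along a subsequence, the multipliers converge and the laws of the components converge weakly. Condition 1 of Definition 3.1 is equivalent to
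$$\mathbb E\big[\mathrm{PR}_i(\theta)+\langle\lambda,g_i(\theta_i)\rangle\big]\le\mathbb E\,\mathrm{PR}_i(u,\theta_{-i})+\langle\lambda,g_i(u)\rangle\qquad\text{for all }u\in\Omega_i.$$
This inequality, condition 2, independence and the distance bound all pass to the limit. ∎

For the count in Section 3.2, let $k\ge3$, so that $s_k(m)\le3m^{1-2/k}$. If $m$ players have $|T_i(f_i)|\ge tG$, Lemma C.1 applied to them gives $mt^2\le3\cdot364^2m^{1-2/k}$. Hence $m\le(631/t)^k$.

## D Lower Bounds on the Distance

For a probability measure $\rho$ on $\Xi$, write $\langle\cdot,\cdot\rangle_\rho$ for the inner product of $L^2(\rho;\mathbb R^k)$. Call $v_1,\dots,v_n$ a *Bessel family* if $\|\sum_ia_iv_i\|_\rho\le\|a\|$ for all $a\in\mathbb R^n$. Equivalently, $\sum_i\langle v_i,\phi\rangle_\rho^2\le\|\phi\|_\rho^2$ for all $\phi$.

**Lemma D.1.** *Let $f_i\in C^1(\mathbb R^k)$ have gradients that are bounded by $G$ and $L$-Lipschitz on $\Xi$. Let $\rho$ be supported in the ball of radius $R-r$, where $r>0$, and let $(v_i)$ be a Bessel family. Put $L'=L+3G/r$ and suppose $L'\varepsilon^2\le\widetilde\mu/2$. Then some game with $J_i=\frac{\widetilde\mu}2\theta_i^2+f_i(\xi)$ satisfies Assumptions 2.1–2.3 and 2.5 with $q=2$, has a unique NE, which is deterministic, and has*
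$$\Delta\ge\frac{\varepsilon}{\widetilde\mu+L'\varepsilon^2}\Big(\sum_ip_i\langle v_i,\nabla f_i\rangle_\rho^2\Big)^{1/2}.$$

*Proof.* Take $\Omega_i=[-\varepsilon G/\widetilde\mu,\varepsilon G/\widetilde\mu]$ and $g_i\equiv-1$. Let $S(z)=z/\sqrt{1+\|z\|^2/r^2}$. Direct differentiation shows that $\|S\|<r$, that $DS$ is symmetric with $DS(0)=I$ and $\|DS\|_{\rm op}\le1$, and that $DS$ is $(3/r)$-Lipschitz. For $\xi_0\sim\rho$, let $\mathcal D(\theta)$ be the law of
$$\xi_0+S(Z_\theta),\qquad Z_\theta=\varepsilon\sum_j\sqrt{p_j}\,\theta_j\,v_j(\xi_0).$$
This law is supported in $\Xi$. Coupling through $\xi_0$ gives Assumption 2.2 with $q=2$, and dominated convergence gives Assumption 2.5. Also $F(\theta)=\widetilde\mu\theta$, so the PSE is $0$.

We have
$$H_i(\theta)=\varepsilon\sqrt{p_i}\ \mathbb E\big\langle v_i(\xi_0),\,DS(Z_\theta)\nabla f_i(\xi_0+S(Z_\theta))\big\rangle.$$
Thus $|H_i|\le\varepsilon G$. The second vector in the inner product is an $L'$-Lipschitz function of $Z_\theta$, and $\|Z_\theta-Z_{\theta'}\|_\rho\le\varepsilon\|\theta-\theta'\|$. So $H_i$ is $L'\varepsilon^2\sqrt{p_i}$-Lipschitz, and $H$ is $L'\varepsilon^2$-Lipschitz.

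It follows that $-H/\widetilde\mu$ is a contraction of $\Omega$ into itself, and that the pseudogradient $\widetilde\mu\theta+H(\theta)$ is strongly monotone. Each $\mathrm{PR}_i$ is then strictly convex in $\theta_i$. Every NE is therefore deterministic, and the unique NE is the fixed point of $-H/\widetilde\mu$. It satisfies
$$\widetilde\mu\|\theta^{\rm ne}\|=\|H(\theta^{\rm ne})\|\ge\|H(0)\|-L'\varepsilon^2\|\theta^{\rm ne}\|.$$
Finally, $H_i(0)=\varepsilon\sqrt{p_i}\langle v_i,\nabla f_i\rangle_\rho$. ∎

**Proof of Theorem 3.5.** Use Lemma D.1 with $L=G/R$ and $r=R/2$. Then $L'=7G/R$, and the prefactor is at least $2\varepsilon/(3\widetilde\mu)$. By rescaling, it suffices to construct $f_i,\rho,v_i$ for $R=1$.

*Arbitrary weights.* Let $\rho$ be uniform on $[0,a]^k$ with $a=1/(2\sqrt k)$. Enumerate distinct vectors $b_j\in\{1,2,\dots\}^k$ in order of increasing maximum norm, so that $\|b_j\|_\infty\le2j^{1/k}$. Put $\omega_j=2\pi b_j/a$. Then $1\le\|\omega_j\|\le8\pi kj^{1/k}$. Define
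$$f_j(\xi)=\frac{G\sin\langle\omega_j,\xi\rangle}{\|\omega_j\|^2},\qquad v_j(\xi)=\sqrt2\,\cos\langle\omega_j,\xi\rangle\,\frac{\omega_j}{\|\omega_j\|}.$$
Assumption 2.4 holds, the $v_j$ are orthonormal, and
$$\langle v_j,\nabla f_j\rangle_\rho=\frac{G}{\sqrt2\,\|\omega_j\|}\ge\frac{G\,j^{-1/k}}{36k}.$$
This gives the constant $1/(54k)$, which is at least $1/108$ when $k\le2$.

*Equal weights and $k\ge3$.* Let $m$ be a power of two with $n\le m<2n$, and let $h=m^{-1/k}/4$. The balls of radius $2h$ around a maximal $2h$-separated subset of the ball of radius $1/2$ cover that ball. By volume, such a subset contains $m$ points $z_1,\dots,z_m$. Let $\rho$ be uniform on them.

The function $b(x)=x_1(1-\|x\|^2)_+^2$ has $\nabla b(0)=e_1$ and $\|\nabla b\|\le4/3$, and its gradient is $8$-Lipschitz. Take $n$ rows $(s_{il})_l$ of an $m\times m$ Hadamard matrix, and define
$$f_i(\xi)=\frac{Gh^2}8\sum_ls_{il}\,b\Big(\frac{\xi-z_l}h\Big),\qquad v_i(z_l)=s_{il}e_1.$$
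The supports of the bumps have disjoint interiors, so Assumption 2.4 holds. The $v_i$ are orthonormal, and $\langle v_i,\nabla f_i\rangle_\rho=Gh/8\ge Gn^{-1/k}/41$. Since $I_k(p)\le3n^{-2/k}$ and $\frac32\cdot41\sqrt3<108$, the claim follows. ∎

## E Exact Distance and Learnability

For $f_1,\dots,f_n\in C^1(\mathbb R^k)$, let $\Phi(\xi)$ be the $k\times n$ matrix with columns $\nabla f_i(\xi)$. Put $A_\xi=\Phi(\xi)^\top\Phi(\xi)$ and $\mathcal X=\{X\succ0:X_{ii}\le1\text{ for all }i\}$.

**Lemma E.1.** *We have*
$$\gamma(f_1,\dots,f_n)^2=\inf_{X\in\mathcal X}\max_{\xi\in\Xi}\operatorname{tr}(A_\xi X^{-1})=\max_{\rho,\,v}\sum_i\langle v_i,\nabla f_i\rangle_\rho^2,$$
*where $\rho$ ranges over probability measures on $\Xi$ and $v$ over Bessel families. The maximum is attained with $\rho$ finitely supported.*

*Proof.* Call the second and third quantities $P$ and $D$, with $D$ initially a supremum. We show $D\le\gamma^2\le P\le D$.

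If $\nabla f_i=Vu_i$, then Cauchy–Schwarz and the Bessel property give
$$\sum_i\langle v_i,Vu_i\rangle_\rho^2\le\max_i\|u_i\|^2\sum_l\sum_i\langle v_i,Ve_l\rangle_\rho^2\le\max_i\|u_i\|^2\,\max_\xi\|V(\xi)\|_{\rm F}^2.$$
Thus $D\le\gamma^2$. Taking $u_i=X^{1/2}e_i$ and $V=\Phi X^{-1/2}$ gives $\gamma^2\le P$.

The convex hull of $\{A_\xi:\xi\in\Xi\}$ is compact, and $\operatorname{tr}(AX^{-1})$ is linear in $A$ and convex in $X$. By Sion's minimax theorem, $P=\inf_{X\in\mathcal X}\operatorname{tr}(AX^{-1})$ for some $A$ in this hull. Such an $A$ is the Gram matrix of the $\nabla f_i$ in $L^2(\rho;\mathbb R^k)$ for a finitely supported $\rho$.

The matrix $I/2$ is strictly feasible. Lagrange duality therefore gives $W=\operatorname{diag}(w)\succeq0$ with
$$P=\inf_{X\succ0}\big[\operatorname{tr}(AX^{-1})+\operatorname{tr}(WX)\big]-\operatorname{tr}W\le2\operatorname{tr}\big[(W^{1/2}AW^{1/2})^{1/2}\big]-\operatorname{tr}W.$$
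For $W\succ0$, the inequality follows by choosing $W^{1/2}XW^{1/2}=(W^{1/2}AW^{1/2})^{1/2}+\eta I$ and letting $\eta\downarrow0$. For singular $W$, bound the infimum by its value at $W+\eta I$ and pass to the limit.

By polar decomposition, there is an orthogonal $O$ such that $N=OA^{1/2}$ satisfies $\operatorname{tr}[(W^{1/2}AW^{1/2})^{1/2}]=\sum_i\sqrt{w_i}N_{ii}$. Hence
$$P\le\sum_i\big(2\sqrt{w_i}N_{ii}-w_i\big)\le\sum_iN_{ii}^2.$$
Since $N^\top N=A$, the map $\sum_ja_j\nabla f_j\mapsto Na$ is an isometry on the span of the gradients. Extend it by zero on the orthogonal complement. Its coordinate functionals form a Bessel family with $\langle v_i,\nabla f_i\rangle_\rho=N_{ii}$. So $P\le D$, and this pair $(\rho,v)$ attains $D$. ∎

**Proof of Theorem 3.6.** In (a) and (b), use the functionals $T_i$ and functions $f_i$ of Appendix C at a point $\theta\in\Omega$. By Lemma B.1 and (A2), it suffices to bound $\sum_ip_iT_i(f_i)^2$.

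(a) Let $\rho=\mathcal D(\theta)$ and $f\in C^1(\mathbb R^k)$. For each $\eta>0$ there is $C_\eta$ such that, on $\Xi$,
$$|f(\xi')-f(\xi)|\le(\|\nabla f(\xi)\|+\eta)\|\xi'-\xi\|+C_\eta\|\xi'-\xi\|^2.$$
Integrating against an optimal coupling of $\mathcal D(\theta)$ and $\mathcal D(\theta')$ gives
$$|\Psi_f(\theta')-\Psi_f(\theta)|\le(\|\nabla f\|_\rho+\eta)\,\mathcal W_2+C_\eta\mathcal W_2^2.$$
Repeat the derivation of (A2) and let $\eta\downarrow0$. This yields $\sum_iT_i(f)^2\le\|\nabla f\|_\rho^2$. Hence $\nabla f\mapsto(T_i(f))_i$ extends to a linear contraction on $L^2(\rho;\mathbb R^k)$. In other words, $T_i(f)=\langle v_i,\nabla f\rangle_\rho$ for a Bessel family. Lemma E.1 gives $\sum_ip_iT_i(f_i)^2\le\gamma_p(f)^2\le\bar\gamma^2$.

(b) Form $\Phi$ and $A_\xi$ from the functions $\sqrt{p_i}f_i$, and put $N_{ij}=T_i(\sqrt{p_j}f_j)$. By (A2), $\|Na\|\le\max_\xi\|\Phi(\xi)a\|$ for every $a$.

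By Lemma E.1, choose $X_0\in\mathcal X$ with $\operatorname{tr}(A_\xi X_0^{-1})\le\bar\gamma^2+\eta$ on $\Xi$. Let $X=(X_0+I)/2$, and let $a$ be a centered Gaussian vector with covariance $X^{-1}$. Then
$$\mathbb E\|a\|^2\le2n,\qquad\mathbb E\|\Phi(\xi)a\|^2\le\sigma^2:=2(\bar\gamma^2+\eta).$$
Cauchy–Schwarz gives $N_{ii}^2\le(NX^{-1}N^\top)_{ii}X_{ii}$. Hence
$$\sum_iN_{ii}^2\le\mathbb E\|Na\|^2\le\mathbb E\max_\xi\|\Phi(\xi)a\|^2.$$
The map $\Phi$ is $(G/R)$-Lipschitz in Frobenius norm. Take a net $\mathcal N\subset\Xi$ of radius $R\bar\gamma/(G\sqrt n)$ with $|\mathcal N|\le(1+2G\sqrt n/\bar\gamma)^k$.

Each $\|\Phi(\xi)a\|^2$ is a weighted sum of squared standard Gaussians with total weight at most $\sigma^2$. By Jensen's inequality, $\mathbb E\exp(\|\Phi(\xi)a\|^2/(4\sigma^2))\le\sqrt2$. The expected maximum over $\mathcal N$ is therefore at most $4\sigma^2\ln(\sqrt2|\mathcal N|)$. Passing from the net to $\Xi$ and letting $\eta\downarrow0$ gives
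$$\sum_iN_{ii}^2\le16\bar\gamma^2\ln(\sqrt2|\mathcal N|)+2\cdot\frac{\bar\gamma^2}n\cdot2n\le\bar\gamma^2\big(10+16\ln|\mathcal N|\big).$$

(c) Take a finitely supported maximizer $(\rho,v)$ in Lemma E.1 for the functions $\sqrt{p_i}f_i$. Move each atom $z$ to $(1-t)z$, keeping its mass and the values of the $v_i$. The family remains Bessel. For small $t>0$, continuity gives $(\sum_ip_i\langle v_i,\nabla f_i\rangle_\rho^2)^{1/2}\ge\gamma_p(f)-\eta/2$. Apply Lemma D.1 with $r=tR$ and any positive $G,L$ valid for these finitely many functions. Then take $\varepsilon$ small. ∎

**Proof of Theorem 3.7.** The formula for $\Delta_n(\mathcal J)$ follows from Theorem 3.6(a) and (c).

Suppose all the fat-shattering dimensions are finite. We use Theorem 1 of Mendelson and Vershynin (2003). For a class bounded by $1$, any probability measure $\rho$ and $0<t<1$, its $L^2(\rho)$ covering number at scale $t$ is at most $(2/t)^{C\,\mathrm{fat}(ct)}$. Here $C,c>0$ are absolute constants and $\mathrm{fat}$ is the fat-shattering dimension.

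Apply this to each of the $k$ coordinates. For each $\delta>0$ there is $N_\delta$, independent of $\rho$, such that the gradients of $\mathcal J$ are covered in $L^2(\rho;\mathbb R^k)$ by $N_\delta$ balls of radius $\delta$. If $G$ bounds the gradients, the centers $\phi_l$ may be taken of norm at most $G+\delta$. For any Bessel family,
$$\Big(\sum_i\langle v_i,\nabla f_i\rangle_\rho^2\Big)^{1/2}\le\delta\sqrt n+\Big(\sum_l\sum_i\langle v_i,\phi_l\rangle_\rho^2\Big)^{1/2}\le\delta\sqrt n+(G+\delta)\sqrt{N_\delta}.$$
By Lemma E.1, $\limsup_n\Delta_n(\mathcal J)\le\delta$. Since $\delta$ is arbitrary, the limit is zero.

Conversely, suppose that $\partial_j\mathcal J$ $\delta$-shatters arbitrarily large sets. Given $n$, take $m\ge n$ shattered points $z_l$ with levels $t_l$, where $m$ is a power of two. Let $\rho$ be uniform on them. Take $n$ Hadamard rows $s_i$, negating rows where needed so that $\sum_ls_{il}t_l\ge0$. Choose $f_i\in\mathcal J$ realizing the pattern $s_i$, and set $v_i(z_l)=s_{il}e_j$. The $v_i$ are orthonormal and $\langle v_i,\nabla f_i\rangle_\rho\ge\delta$. Lemma E.1 gives $\Delta_n(\mathcal J)\ge\delta$ for every $n$. ∎

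## F Convergence of Retraining

**Proof of Corollary 4.1.** Assumption 2.2 gives
$$\|F_\theta(u)-F_{\theta'}(u)\|\le\sqrt n\,L\,\mathcal W_1(\mathcal D(\theta),\mathcal D(\theta'))\le\beta\mu\|\theta-\theta'\|.$$
Each $F_\theta$ is $\mu$-strongly monotone, so Assumption 2.3 holds with $\widetilde\mu=(1-\beta)\mu$.

Write $x=\theta^{\rm pse}$. As in Narang et al. (2023) and Yan and Cao (2024), adding the variational inequalities for $\theta^{t+1}$ and $x$ gives
$$\mu\|\theta^{t+1}-x\|^2\le\langle F_x(x)-F_{\theta^t}(x),\theta^{t+1}-x\rangle\le\beta\mu\|\theta^t-x\|\,\|\theta^{t+1}-x\|.$$
So $\|\theta^t-x\|\le\beta^t\|\theta^0-x\|$. Theorem 3.4 and the triangle inequality prove the first claim.

For the second, a feasible deviation $(u,x_{-i})\in K$ has $\langle F_i(x),u-x_i\rangle\ge0$. Strong convexity and (2) give
$$\mathrm{PR}_i(x)-\mathrm{PR}_i(u,x_{-i})\le\|H_i(x)\|\,\|u-x_i\|-\frac\nu2\|u-x_i\|^2\le\frac{\|H_i(x)\|^2}{2\nu}.$$
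Sum over $i$ and apply (A5). ∎
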